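\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,enumerate}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ct}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\tv}{\mathrm{tv}}
\DeclareMathOperator{\dif}{dif}
\DeclareMathOperator{\spn}{span}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}

\title{Contraction and Trajectory Placement for Affine Systems Without Time-Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

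\begin{document}
\maketitle

\begin{abstract}
A time-invariant affine system can be made contractive by a regular linear controller exactly when it is detectable and stabilizable. Linearizations along trajectories are time-varying, however, and systems with memory need not have finite lag. This paper proves the equivalence for every complete affine behavior in discrete time, using definitions that reduce to the established ones under time-invariance. The controllers may vary in time, and convergence is asymptotic, with no uniformity claimed. For detectable and stabilizable plants we also show: (i) linear controllers can make any prescribed trajectory of the plant attractive, unless its control variables can vanish from some time on, in which case only one asymptote is attainable; (ii) if the plant has finite order $n(t)$, a strictly causal feedback with at most $n(t)+1$ states suffices, and this bound is sharp; (iii) for time-invariant plants, the same alternative holds for equilibria and time-invariant controllers.
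\end{abstract}

\section{Introduction}
Affine models describe a nonlinear system near a point that need not be an equilibrium, which explains their role in data-based predictive control \cite{Berberich}. Their behavioral theory was developed in \cite{Padoan}. Building on the linear results of \cite{Willems97,Belur}, Wieringa, Padoan, D\"orfler and Eising \cite{WPDE} proved that a regular linear controller can make an affine plant contractive if and only if the plant is detectable and offset stabilizable. To select the equilibrium, they use affine controllers. Their proof rests on polynomial matrices, and hence on time-invariance and finite lag. This excludes linearizations along general trajectories, irregular sensing and actuation, and Volterra equations.

Known results for time-varying linear systems put other structure in place of time-invariance. Anderson and Moore \cite{AM} consider state-space models with bounded coefficients, and uniform notions of detectability and stabilizability. Algebraic treatments of time-varying behaviors take the coefficients from special rings, such as analytic functions or Puiseux series \cite{IM,BMO,Oberst}. Implementability \cite{Schaft} and compatibility of interconnections \cite{Julius} have been studied for general behaviors, but these works do not give conditions for stabilization. Closer in spirit is Sontag's theorem \cite{Sontag}, which obtains abstract nonlinear regulators for time-invariant systems from open-loop conditions. We know of no corresponding result for arbitrary time-varying behaviors and linear controllers.

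Producing a steady state with a linear controller is the subject of regulator theory. There, the offset is generated by an additional state, which must be detectable \cite{Francis}. Jang and Lee \cite{JangLee} recently characterized the assignable steady states of time-invariant state-space models, assuming that plant and signal generator have disjoint spectra. Our visibility condition below is a trajectory version of this detectability requirement, and we borrow the idea of the additional state.

\textit{Contributions.} We strengthen \cite[Theorem V.6]{WPDE} as follows.
\begin{enumerate}
\item We remove time-invariance and finite lag. For any complete affine plant, detectability and stabilizability are necessary and sufficient for contraction by a regular, possibly time-varying, linear controller. They remain necessary for nonlinear controllers that can be switched on after any past.
\item We determine exactly which trajectories of the plant a regular linear controller can make attractive. We do the same for equilibria in the time-invariant setting of \cite{WPDE}, where affine controllers turn out to be needed only if zero is a trajectory of the control variables.
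\item For plants whose order is finite at each time, though possibly unbounded, we construct strictly causal controllers with sharp bounds on their order. For infinite order such controllers need not exist.
\end{enumerate}
As in \cite{WPDE}, contraction means that differences of trajectories tend to zero. We claim neither bounded gains nor uniformity in the initial time, and the design uses the laws of the plant at all times.

\textit{Notation.} The space $(\R^q)^\Z$ carries the topology of pointwise convergence, and $(\sigma w)(t)=w(t+1)$. Intervals consist of integers, and $\Z_+=[0,\infty)$. We write $w\to0$ if $\lim_{t\to\infty}w(t)=0$, and $w\sim w'$ if $w(t)=w'(t)$ for all large $t$. For a linear space $V$ of trajectories, let
\begin{align*}
V_{\geq t}&:=\{v\in V: v(s)=0\text{ for all }s<t\},\\
V_{<t}&:=\{v\in V: v(s)=0\text{ for all }s\geq t\},
\end{align*}
and put $V_+:=\bigcup_tV_{\geq t}$ and $V_-:=\bigcup_tV_{<t}$.

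\section{Behavioral preliminaries}
A behavior $\B\subseteq(\R^q)^\Z$ is \textit{complete} if it contains every $w$ that agrees, on each finite interval, with some trajectory of $\B$. No bound is imposed on the length of the intervals. An affine set is complete if and only if it is closed (cf.\ \cite{Willems91}). We use the model classes
\begin{itemize}
\item $\A^q_\tv$ and $\Li^q_\tv$, the nonempty complete behaviors that are affine and linear, respectively;
\item $\A^q$ and $\Li^q$, their time-invariant members.
\end{itemize}
Thus any consistent family of affine equations, each involving finitely many samples, defines an element of $\A^q_\tv$. Elements of $\A^q$ have the form $\ker_\eta R(\sigma):=\{w:R(\sigma)w=\eta\}$, with $R$ a polynomial matrix and $\eta$ constant \cite[Theorem 4]{Padoan}.

The \textit{difference behavior} of $\B$ is $\dif(\B):=\B-\B$. A set of trajectories is \textit{contractive} if $w_1-w_2\to0$ for any two of its elements. It is \textit{$\bar w$-stable} if, in addition, it contains the constant $\bar w$. Every contractive element of $\A^q$ is $\bar w$-stable for exactly one $\bar w$ \cite[Lemma III.2]{WPDE}.

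A plant $\B\in\A^{q+k}_\tv$ has trajectories $(w,c)$, where $w$ is to be controlled and $c\in\W:=(\R^k)^\Z$ is available for control. The projections are denoted $\pi_w$ and $\pi_c$. For a controller $\Ct\subseteq\W$, let
\[
\B\Join\Ct:=\{(w,c)\in\B:c\in\Ct\},\quad \B\|\Ct:=\pi_w(\B\Join\Ct).
\]
Full interconnection is obtained by letting $w$ be a copy of $c$.

For time-invariant $\B$ and $\Ct$, the terminology of \cite{WPDE} is as follows. The controller is \textit{regular} if $\B\Join\Ct$ is nonempty and its number of outputs is the sum of those of $\B$ and $\Ct$. Here the number of outputs is the rank of a kernel representation. The plant is \textit{detectable} if $(w,0)\in\dif(\B)$ implies $w\to0$. A behavior is \textit{offset stabilizable} if it contains a constant to which every past can be steered asymptotically.

\begin{theorem}[{\cite[Theorem V.6]{WPDE}}]\label{thm:old}
A plant $\B\in\A^{q+k}$ admits a regular $\Ct\in\Li^k$ with $\B\|\Ct$ contractive if and only if $\B$ is detectable and $\pi_w(\B)$ is offset stabilizable. In that case, for each constant $(\bar w,\bar c)\in\B$, some regular $\Ct\in\A^k$ makes $\B\|\Ct$ $\bar w$-stable.
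\end{theorem}

The next example accompanies the rest of the paper.

\begin{example}\label{ex:run}
Let $\beta,\gamma,e$ be arbitrary real sequences. Consider the plant with $c=(u,y)$ and
\[
w(t+1)=2w(t)+\beta(t)u(t)+e(t),\quad y(t)=\gamma(t)w(t).
\]
For instance, $\beta$ and $\gamma$ may be the indicator functions of the squares and the cubes. The plant then runs unobserved and unactuated over arbitrarily long intervals. Neither Theorem~\ref{thm:old} nor the uniform theory applies. \hfill$\Box$
\end{example}

This leads to four problems for $\B\in\A^{q+k}_\tv$:
\begin{enumerate}
\item Express regularity without counting outputs.
\item Decide whether a regular controller can contract $\B$.
\item Find the trajectories that linear controllers can make attractive.
\item Give conditions under which the controller can be taken causal and of low order, or time-invariant.
\end{enumerate}
All proofs are collected in the Appendix.

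\section{Regularity without time-invariance}
A time-varying behavior has no fixed number of outputs. In the time-invariant case, regularity is equivalent to $\pi_c(\dif(\B))+\dif(\Ct)=\W$ (cf.\ \cite{RochaWood}). This says that the loop can absorb any additive disturbance between plant and controller. For time-varying controllers, the identity alone is too weak.

\begin{example}[ctd.]
Take $\beta=e=0$ and $\gamma=1$, so that the unstable variable $w$ cannot be influenced. The controller with the single law $y(0)=0$ satisfies the identity and yields $\B\|\Ct=\{0\}$. It does so by dictating the entire past of the plant. \hfill$\Box$
\end{example}

We therefore require that a disturbance with a starting time can be absorbed without changing the remote past. That is, $\Ct\in\A^k_\tv$ is \textit{regular} for $\B\in\A^{q+k}_\tv$ if
\begin{equation}\label{eq:reg}
\W_+\subseteq\pi_c(\dif(\B)_+)+\dif(\Ct).
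\end{equation}
We also require convergence whenever the controller is obeyed from some time on. For any set $\Ct\subseteq\W$, define
\[
\B\Join_\infty\Ct:=\{(w,c)\in\B: c\sim c'\text{ for some }c'\in\Ct\}.
\]
This set contains $\B\Join\Ct$. It also accounts for a late start of the controller and for disturbances that cease. We say that $\Ct$
\begin{itemize}
\item is \textit{compatible} with $\B$ if, for all $b\in\B$ and $t\in\Z$, some element of $\B\Join_\infty\Ct$ agrees with $b$ before time $t$;
\item \textit{contracts} $\B$ if $\pi_w(\B\Join_\infty\Ct)$ is contractive;
\item \textit{places} the trajectory $\bar w$ if $w-\bar w\to0$ for all $w\in\pi_w(\B\Join_\infty\Ct)$.
\end{itemize}
Compatibility is adapted from \cite{Julius}. It only asks that the controller can be switched on, and it makes sense for nonlinear controllers.

\begin{lemma}\label{lem:compat}
If $\Ct\in\A^k_\tv$ is regular for $\B\in\A^{q+k}_\tv$, then $\B\Join\Ct\neq\emptyset$ and $\Ct$ is compatible with $\B$.
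\end{lemma}

These notions extend the established ones, which settles problem 1).

\begin{lemma}[Agreement under time-invariance]\label{lem:agree}
Let $\B\in\A^{q+k}$ and $\Ct\in\A^k$.
\begin{enumerate}[(i)]
\item Condition \eqref{eq:reg} holds if and only if $\Ct$ is regular in the sense of \cite{WPDE}.
\item A regular $\Ct$ contracts $\B$ if and only if $\B\|\Ct$ is contractive. It places a constant $\bar w$ if and only if $\B\|\Ct$ is $\bar w$-stable.
\end{enumerate}
\end{lemma}

\section{Existence of contracting controllers}
\subsection{Detectability, stabilizability, and order}
We call $\B\in\A^{q+k}_\tv$
\begin{itemize}
\item \textit{detectable} if $w_1-w_2\to0$ whenever $(w_1,c_1)$, $(w_2,c_2)\in\B$ and $c_1\sim c_2$;
\item \textit{stabilizable} if, for all $(w_1,c_1),(w_2,c_2)\in\B$ and $t\in\Z$, some $(w,c)\in\B$ agrees with $(w_1,c_1)$ before time $t$ and satisfies $w-w_2\to0$.
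\end{itemize}
Omitting $c$ gives the definition of stabilizability for $\pi_w(\B)$. Under time-invariance, the latter is offset stabilizability by \cite[Lemma V.3]{WPDE}. Using the canonical state space of \cite{Willems91,ForneyTrott}, we define the \textit{order} of $\B$ at time $t$ as
\[
n(t):=\dim\ \dif(\B)\big/\big(\dif(\B)_{<t}+\dif(\B)_{\geq t}\big).
\]
The plant has \textit{finite order} if $n(t)<\infty$ for every $t$. This includes all plants of finite lag. It also includes Volterra equations $y(t)=\sum_{s=0}^tg(t,s)u(s)+e(t)$, $t\geq0$, with $w=c=(u,y)$, for which $n(t)$ can be unbounded.

\begin{lemma}\label{lem:cond}
Let $\B\in\A^{q+k}_\tv$.
\begin{enumerate}[(i)]
\item If $\B$ is time-invariant, the two definitions of detectability agree.
\item If $\B$ has finite order, then $\B$ is stabilizable if and only if $\pi_w(\B)$ is.
\end{enumerate}
\end{lemma}

Item (ii) can fail for infinite order. If the laws are $c(t)=c(-t)$ and $w(t)=c(t)$ for $t\geq1$, then $\pi_w(\B)$ is unconstrained, while the past of $c$ fixes the future of $w$.

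\subsection{Sufficiency of linear controllers}
We say that the offset of $\B$ is \textit{visible} if no $(w,c)\in\B$ satisfies $c\sim0$. Our main result answers problems 2) and 3).

\begin{theorem}\label{thm:main}
For $\B\in\A^{q+k}_\tv$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\B$ is detectable and stabilizable;
\item some regular linear controller $\Ct\in\Li^k_\tv$ contracts $\B$;
\item some compatible set $\Ct\subseteq\W$ contracts $\B$.
\end{enumerate}
Suppose these hold, and let $\bar w\in\pi_w(\B)$ be any trajectory.
\begin{enumerate}[(a)]
\item Some regular $\Ct\in\A^k_\tv$ places $\bar w$.
\item If the offset is visible, some regular $\Ct\in\Li^k_\tv$ places $\bar w$.
\item Otherwise, pick $(w_0,c_0)\in\B$ with $c_0\sim0$. Some regular $\Ct\in\Li^k_\tv$ places $\bar w$ if and only if $\bar w-w_0\to0$.
\end{enumerate}
\end{theorem}

The substance lies in (i) $\Rightarrow$ (ii) and (b). Stabilizability provides a continuation for each past separately, with no continuity or bound, and there may be infinitely many independent pasts. A category argument shows that only finitely many directions among them affect the future of $w$. What remains is a countable list of disturbances. These are corrected one at a time, at ever later instants.

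\begin{remark}[Rates]
The proofs of Lemma~\ref{lem:cond}(ii) and of Theorems~\ref{thm:main} and~\ref{thm:order} use three properties of the signals $w\to0$. They form a linear space, they are bounded on $\Z_+$, and they include every $w\sim0$. These results therefore remain true if ``$w\to0$'' is replaced, in all definitions and statements, by square summability on $\Z_+$, by $w(t)=O(\rho^t)$ as $t\to\infty$ for a fixed $\rho\in(0,1)$, or by $w\sim0$.
\end{remark}

\begin{example}[ctd.]
The plant of Example~\ref{ex:run} is stabilizable if and only if $\beta(t)\neq0$ for arbitrarily large $t$. It is detectable if and only if the same holds for $\gamma$. Assume both, and let $t_1<t_2<\cdots$ be the positive times with $\gamma(t)\neq0$. A trajectory with $c\sim0$ must move from $w(t_j)=0$ to $w(t_{j+1})=0$ without input for all large $j$. Hence the offset is visible if and only if
\[
\textstyle\sum_{s=t_j}^{t_{j+1}-1}2^{-s}e(s)\neq0\quad\text{for infinitely many }j.
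\]
For $e=1$, linear controllers thus place every trajectory of the plant, however rarely it is measured or actuated. \hfill$\Box$
\end{example}

\section{Controllers with additional structure}
\subsection{Causal feedback of finite order}
Even for time-invariant systems, a regular interconnection need not be a causal feedback loop \cite{Willems97}. To address problem 4), we first identify the inputs. Given the past of $c$, the possible values of $c(t)$ form a translate of
\[
U_t:=\{p(t):p\in(\pi_c\dif(\B))_{\geq t}\}.
\]
Let $\Pi_t$ be any selection of $\dim U_t$ coordinates that is injective on $U_t$. Then $u(t):=\Pi_tc(t)$ is free given the past of $c$, and together they determine $c(t)$. We consider strictly causal controllers of the form
\begin{equation}\label{eq:fb}
z(t+1)=A_tz(t)+L_tc(t),\quad u(t)=K_tz(t),\quad t\geq t_0.
\end{equation}
The behavior of \eqref{eq:fb} consists of all $c\in\W$ for which such a $z$ exists. The initial state $z(t_0)$ is arbitrary.

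\begin{theorem}\label{thm:order}
Let $\B\in\A^{q+k}_\tv$ be detectable and of finite order, and let $\pi_w(\B)$ be stabilizable. Fix any input selections $\Pi_t$.
\begin{enumerate}[(i)]
\item Some regular controller \eqref{eq:fb} with $\dim z(t)\leq n(t)$ contracts $\B$.
\item If the offset is visible, each $\bar w\in\pi_w(\B)$ is placed by a regular controller \eqref{eq:fb} with $\dim z(t)\leq n(t)+1$.
\end{enumerate}
\end{theorem}

In Example~\ref{ex:run} we have $n(t)\leq1$, so two states suffice. The next two examples show that the bounds cannot be lowered and that finite order cannot be dropped.

\begin{example}[Sharpness]
Let $c=(u,y)$ with $y(t)=(x,1)$ and $w=u-y$, where $x\in\R^n$ is an arbitrary constant. This plant has order $n$ and input $u$, and it satisfies all hypotheses of Theorem~\ref{thm:order}. If \eqref{eq:fb} places $0$, then $u(t)$ tends to $(x,1)$ for every $x$. These limits span $\R^{n+1}$, so $K_t$ has rank $n+1$ for large $t$. Applied to differences, the same argument shows that contraction requires rank at least $n$. \hfill$\Box$
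\end{example}

\begin{example}[Infinite order]
Let $c=(u,y)$, with the laws $y(t+1)=w(t)=u(t)-u(-t)$ for $t\geq1$. The plant is detectable and stabilizable, so Theorem~\ref{thm:main} applies. For $t\geq2$ its input is $u(t)$. By adjusting the past of $u$, we see that every element of $\W$ eventually agrees with an element of $\pi_c(\B)$. A controller \eqref{eq:fb} admits both $y\sim0$ and $y\sim1$, and hence does not contract $\B$. \hfill$\Box$
\end{example}

\subsection{Time-invariant controllers}
In the setting of Theorem~\ref{thm:old}, the alternative between (b) and (c) holds with time-invariant controllers.

\begin{theorem}\label{thm:ti}
Let $\B\in\A^{q+k}$ be detectable, with $\pi_w(\B)$ offset stabilizable, and let $\bar w\in\pi_w(\B)$ be constant. Then some regular $\Ct\in\A^k$ makes $\B\|\Ct$ $\bar w$-stable. It can be chosen in $\Li^k$ if and only if
\[
0\notin\pi_c(\B)\quad\text{or}\quad(\bar w,0)\in\B.
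\]
\end{theorem}

Unlike Theorem~\ref{thm:old}, this does not require a constant $\bar c$. For example, $\bar w=1$ can be placed for the plant $w=\sigma c-c$. It also qualifies the conclusion of \cite{WPDE} that equilibrium placement calls for affine controllers: this can only happen when $\pi_c(\B)$ is linear. In Example~\ref{ex:run} with $\beta=\gamma=1$ and constant $e$, time-invariant linear controllers place every constant if $e\neq0$, and only the origin if $e=0$.

\section{Conclusion}
Detectability and stabilizability characterize contraction by regular linear controllers for all complete affine behaviors in discrete time. Under these conditions, linear controllers place either every trajectory of the plant or a single asymptote, depending on whether the offset is visible. Finite order is not needed for existence. When it holds, it yields a strictly causal controller with at most one state more than the plant. Conditions for uniform convergence with bounded gains, in the same generality, remain to be found.

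\section*{Appendix: Proofs}
Throughout, we write
\[
\D:=\dif(\B),\quad \Ps:=\pi_c(\D),\quad \G:=\{(w,c)\in\D:w\to0\}.
\]
Stabilizability means that $\D=\G+\D_{\geq t}$ for all $t$. Detectability means that $\delta\in\D$ and $\pi_c\delta\sim0$ imply $\delta\in\G$. The space $\G$ need not be closed. We start with some classical facts (cf.\ \cite{Koethe}).

\begin{alemma}\label{lem:top}
Let $J,J'$ be countable, and let $V\subseteq\R^J$ be a closed subspace.
\begin{enumerate}[(i)]
\item If $v\notin V$, some linear functional $h$ involving finitely many coordinates satisfies $h(V)=0$ and $h(v)=1$.
\item If $V$ has finite codimension in a subspace $V'$, there is a finite set of coordinates such that every element of $V'$ vanishing on it lies in $V$.
\item For each continuous linear $f:V\to\R^{J'}$ there is a continuous linear $f^-:\R^{J'}\to V$ with $ff^-f=f$. Moreover, $f(V)$ is closed. In particular, projections and finite sums of closed subspaces are closed.
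\end{enumerate}
\end{alemma}

\noindent\textit{Proof.} (i) Since $V$ is closed, the restriction of $v$ to some finite set is not the restriction of an element of $V$. Now use finite-dimensional linear algebra.

(ii) Apply (i) to some $v\in V'\setminus V$ and replace $V'$ by $V'\cap\ker h$. After finitely many steps we arrive at $V$.

(iii) Let $E_J$ be the space of functionals involving finitely many coordinates, and let $V^\perp\subseteq E_J$ be the annihilator of $V$. By (i), $V$ is the full algebraic dual of $E_J/V^\perp$. By continuity, each coordinate of $f(v)$ depends on finitely many coordinates of $v$. Thus $f$ is the transpose of a linear map $a:E_{J'}\to E_J/V^\perp$. Choose a linear $a^-$ with $aa^-a=a$, and let $f^-$ be its transpose. Then $f(V)=\ker(I-ff^-)$ is closed. \qed

\begin{alemma}\label{lem:lift}
Let $\B$ have finite order and $\pi\in\{\pi_w,\pi_c\}$. For every $t$ there is an $s$ with $(\pi\D)_{\geq s}\subseteq\pi(\D_{\geq t})$.
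\end{alemma}

\noindent\textit{Proof.} The space $\pi(\D_{<t}+\D_{\geq t})$ is closed and has finite codimension in $\pi\D$. By Lemma~\ref{lem:top}(ii), it contains $(\pi\D)_{\geq s}$ for some $s\geq t$. Write an element of $(\pi\D)_{\geq s}$ as $\pi\delta_-+\pi\delta_+$, with $\delta_-\in\D_{<t}$ and $\delta_+\in\D_{\geq t}$. It vanishes before time $t$, so $\pi\delta_-=0$. \qed

\medskip
\noindent\textit{Proof of Lemma~\ref{lem:compat}.} The closed space $\Ps+\dif(\Ct)$ contains the dense space $\W_+$, so it equals $\W$. Hence the affine sets $\pi_c(\B)$ and $\Ct$ intersect.

The closed spaces $Y_t:=\pi_c(\D_{\geq t})+\dif(\Ct)$ grow as $t$ decreases, and their union contains $\W_{\geq0}$. Baire's theorem in $\W_{\geq0}$ shows that $\W_{\geq0}\subseteq Y_\tau$ for all sufficiently negative $\tau$. Fix $t$, and take such a $\tau\leq t$. Since $\D_{\geq t}$ has finite codimension in $\D_{\geq\tau}$, so does $Y_t$ in $Y_\tau$. By Lemma~\ref{lem:top}(ii), $\W_{\geq s}\subseteq Y_t$ for some $s$.

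Let $b=(w,c)\in\B$ and $c'\in\Ct$. Choose $d\in\W_{\geq s}$ with $d\sim c'-c$, and write $d=\pi_c\delta+d'$ with $\delta\in\D_{\geq t}$ and $d'\in\dif(\Ct)$. Then $b+\delta\in\B$ agrees with $b$ before $t$, and $c+\pi_c\delta\sim c'-d'\in\Ct$. \qed

\medskip
\noindent\textit{Proof of Lemma~\ref{lem:agree}.} Take representations of full row rank $\D=\ker[R_1\ R_2](\sigma)$ and $\dif(\Ct)=\ker C(\sigma)$, and put
\begin{equation}\label{eq:M}
M:=\begin{bmatrix}R_1&R_2\\0&C\end{bmatrix}.
\end{equation}

(i) A polynomial matrix of full row rank acts surjectively on trajectories. Hence regularity in the sense of \cite{WPDE} means that $M$ has full row rank. The map $v\mapsto\sum_tv(t)\xi^{-t}$ identifies $(\R^\Z)_+$ with the field of formal Laurent series in $\xi^{-1}$, and turns $\sigma$ into multiplication by $\xi$. Condition \eqref{eq:reg} says that $M\delta=(0,Cd)$ is solvable over this field for every $d$. Both $C$ and $[R_1\ R_2]$ are surjective over the field. Thus \eqref{eq:reg} holds if and only if $M$ is surjective, that is, of full row rank.

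(ii) For any polynomial matrix $R$,
\begin{equation}\label{eq:tail}
R(\sigma)v\sim0\ \implies\ v\sim v'\text{ for some }v'\in\ker R(\sigma).
\end{equation}
Indeed, the Smith form reduces this to scalar equations. A nonzero scalar equation can be solved backward in time once powers of $\sigma$ have been removed.

The difference $\delta$ of two elements of $\B\Join_\infty\Ct$ satisfies $M(\sigma)\delta\sim0$. By \eqref{eq:tail}, it eventually agrees with an element of $\ker M(\sigma)=\dif(\B\Join\Ct)$. So $\Ct$ contracts $\B$ if $\B\|\Ct$ is contractive, and the converse is immediate. The last claim follows because a contractive $\B\|\Ct$ contains a constant. \qed

\medskip
\noindent\textit{Proof of Lemma~\ref{lem:cond}.} (i) If $(w,c)\in\D$ and $c\sim0$, then $R_1(\sigma)w\sim0$. By \eqref{eq:tail}, $w\sim w'$ for some $(w',0)\in\D$. So the definition of \cite{WPDE} implies ours. The converse is immediate.

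(ii) Suppose $\pi_w(\B)$ is stabilizable. Given $t$, take $s$ from Lemma~\ref{lem:lift} with $\pi=\pi_w$. For $\delta\in\D$, write $\pi_w\delta=w_1+w_2$ with $w_1\to0$ and $w_2\in(\pi_w\D)_{\geq s}$. Then $w_2=\pi_w\delta'$ for some $\delta'\in\D_{\geq t}$, and $\delta-\delta'\in\G$. The converse follows by projection. \qed

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:main}.} Lemma~\ref{lem:compat} gives (ii) $\Rightarrow$ (iii).

(iii) $\Rightarrow$ (i). By compatibility there is some $b\in\B\Join_\infty\Ct$. If $\delta\in\D$ and $\pi_c\delta\sim0$, then also $b+\delta\in\B\Join_\infty\Ct$, so $\delta\in\G$. Next, let $b_1,b_2\in\B$ and $t\in\Z$. Choose $b_i'\in\B\Join_\infty\Ct$ with $b_i-b_i'\in\D_{\geq t}$. Then $b_1'-b_2'\in\G$, and hence $b_1-b_2\in\G+\D_{\geq t}$.

(i) $\Rightarrow$ (ii), and (b). For (b), fix $\bar c$ with $(\bar w,\bar c)\in\B$. Since $\pi_c(\B)=\bar c+\Ps$, visibility means that
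\begin{equation}\label{eq:vis}
\bar c\notin\Ps+\W_-.
\end{equation}

\textit{Step 1: a closed subspace of $\G$.} Let $r(w,c)$ be the restriction of $w$ to $\Z_+$. The spaces $V:=r(\D)$ and $V':=r(\D_{\geq0})$ are closed. The sets $S_j:=\{v\in V:\sup_t\|v(t)\|\leq j\}$ are compact by Tychonoff's theorem. Stabilizability gives
\[
V=\textstyle\bigcup_{j\geq1}(V'+S_j).
\]
Each set in this union is closed, so by Baire's theorem one of them has an interior point in $V$. The Hausdorff space $V/V'$ therefore contains a compact set with nonempty interior. By Riesz's theorem, it is finite-dimensional.

Choose a finite-dimensional subspace $\G_0\subseteq\G$ with $r(\G_0)+V'=V$. Let $\mathcal N_w$ and $\mathcal N_c$ consist of those $(w,c)\in\D$ for which $w$, respectively $c$, vanishes on $\Z_+$. Clearly $\mathcal N_w\subseteq\G$, and $\mathcal N_c\subseteq\G$ by detectability. Thus $\Hs:=\G_0+\mathcal N_w+\mathcal N_c$ is closed, and
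\[
\Hs\subseteq\G,\qquad \Hs+\D_{\geq0}=\D.
\]

\textit{Step 2: a preliminary map.} Let $f_1$ send $(w,c)\in\D$ to $c|_{\Z_+}$, and let $f_2:\Hs\times\D_{\geq0}\to\D$ be addition, which is surjective. Using Lemma~\ref{lem:top}(iii), define $T_0d$ as the second component of $f_2^-f_1^-(d|_{\Z_+})$. Then $T_0:\W\to\D_{\geq0}$ is continuous and linear, and it vanishes on $\W_{<0}$. For $\delta\in\D$, we have $f_1^-f_1\delta-\delta\in\mathcal N_c$ and $T_0\pi_c\delta-f_1^-f_1\delta\in\Hs$. Therefore
\begin{equation}\label{eq:T}
T_0\pi_c\delta-\delta\in\Hs\quad\text{for all }\delta\in\D.
\end{equation}

\textit{Step 3: corrections.} Let $v_1,v_2,\ldots$ list the unit impulses in $\W$ at nonnegative times. In case (b), insert $\bar c$ at the start of the list. For $j\geq0$, the space
\[
V_j:=\Ps+\W_{<0}+\spn\{v_1,\ldots,v_j\}
\]
is closed. We choose functionals $h_j$ and trajectories $\delta_j\in\D_{\geq j}$ recursively. If $v_j\in V_{j-1}$, both are zero. Otherwise, Lemma~\ref{lem:top}(i) provides a continuous $h_j$ with $h_j(V_{j-1})=0$ and $h_j(v_j)=1$. Stabilizability then provides $\delta_j\in\D_{\geq j}$ with
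\begin{equation}\label{eq:corr}
T_0v_j+\textstyle\sum_{i<j}h_i(v_j)\delta_i+\delta_j\in\G.
\end{equation}
Define
\[
Td:=T_0d+\textstyle\sum_{j\geq1}h_j(d)\delta_j.
\]
At each time only finitely many $\delta_j$ are nonzero. So $T$ is continuous and maps into the closed space $\D_{\geq0}$. It agrees with $T_0$ on $V_0$. In particular, $T$ vanishes on $\W_{<0}$ and satisfies \eqref{eq:T}.

We show by induction that $Tv_j\in\G$. If $v_j\notin V_{j-1}$, this is \eqref{eq:corr}, because $h_i(v_j)=0$ for $i>j$. Otherwise, write
\[
v_j=\pi_c\delta+d+\textstyle\sum_{i<j}\alpha_iv_i,\qquad\delta\in\D,\ d\in\W_{<0}.
\]
In case (b), \eqref{eq:vis} forces $j>1$ and $\alpha_1=0$. Hence $\pi_c\delta\sim0$ in either case, and detectability gives $\delta\in\G$. By \eqref{eq:T}, $T\pi_c\delta\in\G$, and the induction hypothesis yields $Tv_j\in\G$. We conclude that $T(\W_-)\subseteq\G$, and that $T\bar c\in\G$ in case (b).

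\textit{Step 4: the controller.} Put $\Ct:=T^{-1}(\Hs)\in\Li^k_\tv$. For $d\in\W$, applying \eqref{eq:T} for $T$ with $\delta=Td$ shows that $d-\pi_cTd\in\Ct$. Since $Td\in\D_{\geq0}$, the controller is regular.

If $(w,c)\in\B\Join_\infty\Ct$, then $c\in\Ct+\W_-$, so $Tc\in\G$. The difference $\delta$ of two such trajectories thus satisfies $T\pi_c\delta\in\G$, and \eqref{eq:T} gives $\delta\in\G$. This proves (ii). In case (b), the same argument applies to $\delta=(w,c)-(\bar w,\bar c)$, so $\Ct$ places $\bar w$.

(a) Take $\Ct$ from Step 4 and any $(\bar w,\bar c)\in\B$. The controller $\bar c+\Ct$ is regular. If $(w,c)\in\B\Join_\infty(\bar c+\Ct)$, then $T(c-\bar c)\in\G$. By \eqref{eq:T}, $w-\bar w\to0$.

(c) Every linear $\Ct$ contains $0$, so $(w_0,c_0)\in\B\Join_\infty\Ct$. Hence $\Ct$ can place $\bar w$ only if $\bar w-w_0\to0$. Conversely, the controller from (ii) places every such $\bar w$. \qed

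\medskip
\noindent\textit{Proof of Theorem~\ref{thm:order}.} By Lemma~\ref{lem:cond}, $\B$ is stabilizable. For (i), put $V:=\Ps$ and $\Gamma:=\pi_c(\G)$. For (ii), choose $(\bar w,\bar c)\in\B$ and put $V:=\Ps+\R\bar c$ and $\Gamma:=\pi_c(\G)+\R\bar c$. In the latter case, $V_-=\Ps_-$ by \eqref{eq:vis}. In both cases $V$ is closed, and
\begin{equation}\label{eq:Gamma}
V_-\subseteq\Gamma,\qquad V=\Gamma+V_{\geq t}\quad\text{for all }t.
\end{equation}
By Lemmas~\ref{lem:top}(ii) and~\ref{lem:lift}, there is a $t_0$ with
\begin{equation}\label{eq:t0}
V_{\geq t}=\Ps_{\geq t}\subseteq\pi_c(\D_{\geq0})\quad\text{for all }t\geq t_0.
\end{equation}
Let $X_t:=V/(V_{<t}+V_{\geq t})$, and write $[v]_t$ for the class of $v$. The dimension of $X_t$ is at most $n(t)$ in case (i), and at most $n(t)+1$ in case (ii).

\textit{Step 1: a dead-beat observer.} If $[v]_t=0$ and $v(t)=0$, then $[v]_{t+1}=0$. Thus
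\[
\Lambda_t([v]_t,v(t)):=[v]_{t+1}
\]
defines a linear map on $E_t:=\{([v]_t,v(t)):v\in V\}$. We extend it to $X_t\times\R^k$ as follows.

Fix $s$. After restriction to $[s,\infty)$, the closed space $V_{\geq s}$ has finite codimension in $V$. By Lemma~\ref{lem:top}(ii), there is an $s'>s$ such that each $v\in V$ vanishing on $[s,s'-1]$ agrees on $[s,\infty)$ with an element of $V_{\geq s}$. That element lies in $V_{\geq s'}$, so $[v]_{s'}=0$. For $t\in[s,s']$, let
\[
N_t:=\{[v]_t:v\in V,\ v=0\text{ on }[s,t-1]\}.
\]
Then $N_s=X_s$ and $N_{s'}=\{0\}$.

Let $s\leq t<s'$, and suppose $x\in N_t$ and $(x,0)\in E_t$. Then $x=[v]_t=[v']_t$, where $v=0$ on $[s,t-1]$ and $v'(t)=0$. Write $v'-v=v_-+v_+$ with $v_-\in V_{<t}$ and $v_+\in V_{\geq t}$. The trajectory $v+v_+=v'-v_-$ has class $x$ and vanishes on $[s,t]$. So $\Lambda_t(x,0)\in N_{t+1}$. Extend $\Lambda_t$ by zero on a complement of $E_t\cap(N_t\times\{0\})$ in $N_t\times\{0\}$, and then linearly in any way. The extension satisfies $\Lambda_t(N_t\times\{0\})\subseteq N_{t+1}$.

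Partition $[t_0,\infty)$ into consecutive intervals $[s,s'-1]$ of this kind. Every solution of $\varepsilon(t+1)=\Lambda_t(\varepsilon(t),0)$, whatever its starting time, is zero after traversing one full interval.

\textit{Step 2: a state feedback.} List bases of $X_{t_0},X_{t_0+1},\ldots$ one after another as $x_1,x_2,\ldots$, where $x_j\in X_{\tau_j}$ and $\tau_1\leq\tau_2\leq\cdots$. We choose $g_j\in\Gamma$ recursively, giving priority to lower indices.

By \eqref{eq:Gamma}, there is a $g\in\Gamma$ with $[g]_{\tau_j}=x_j$. Let $\theta_j$ be the first time $t\geq\tau_j$ at which $[g]_t\in\spn\{[g_i]_t:i<j\}$. If there is none, put $\theta_j:=\infty$ and $g_j:=g$. Otherwise, write
\[
g=\textstyle\sum_{i<j}\alpha_ig_i+v_-+v_+,\quad v_-\in V_{<\theta_j},\ v_+\in V_{\geq\theta_j},
\]
and put $g_j:=g-v_+$. This lies in $\Gamma$ by \eqref{eq:Gamma}. We have $[g_j]_t=[g]_t$ for $t\leq\theta_j$, and
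\begin{equation}\label{eq:merge}
[g_j]_t=\textstyle\sum_{i<j}\alpha_i[g_i]_t\quad\text{for }t\geq\theta_j.
\end{equation}

Call $j$ \textit{active} at $t$ if $\tau_j\leq t<\theta_j$. The classes $[g_j]_t$ of the active indices are independent, by the definition of $\theta_j$. They also span $X_t$: the classes with $\tau_j\leq t$ do, and \eqref{eq:merge} eliminates the inactive ones among these. We can therefore define a linear map $F_t:X_t\to\R^k$ by $F_t[g_j]_t:=g_j(t)$ for active $j$.

We claim that for every solution of
\begin{equation}\label{eq:cl}
x(t+1)=\Lambda_t(x(t),F_tx(t)),
\end{equation}
starting at any time $\tau\geq t_0$, the sequence $F_tx(t)$ eventually agrees with an element of $\Gamma$. By linearity, it suffices to treat $x(\tau)=[g_j]_\tau$ with $\tau\geq\tau_j$. We use induction on $j$. While $j$ is active, the solution follows $[g_j]_t$, and $F_tx(t)=g_j(t)$. If $\theta_j=\infty$, we are done. Otherwise, at time $t=\max(\tau,\theta_j)$ the state is a combination of the $[g_i]_t$ with $i<j$, by \eqref{eq:merge}. Since $t\geq\tau_i$ for these $i$, the induction hypothesis applies.

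\textit{Step 3: the controller.} Let $\Ct$ be the behavior of
\[
z(t+1)=\Lambda_t(z(t),c(t)),\quad\Pi_tc(t)=\Pi_tF_tz(t),\quad t\geq t_0,
\]
with $z(t)\in X_t$. It has the form \eqref{eq:fb}, and it is closed by Lemma~\ref{lem:top}(iii).

Given $d\in\W$, start from $z(t_0)=0$. For $t=t_0,t_0+1,\ldots$, choose $p_t\in\Ps_{\geq t}$ such that $d-\sum_{s=t_0}^tp_s$ satisfies the input equation at time $t$. This is possible because $\Pi_t$ is bijective on $U_t$, and it does not affect earlier times. The sum $p:=\sum_tp_t$ lies in the closed space $\Ps_{\geq t_0}$, and $d-p\in\Ct$. By \eqref{eq:t0}, $\Ct$ is regular.

Suppose now that $v\in V$ eventually agrees with an element of $\Ct$, and let $z$ be a corresponding controller state. Applying Step 1 to $z(t)-[v]_t$ gives $z(t)=[v]_t$ for large $t$. For such $t$, let $g$ be the combination of active $g_j$ with $[g]_t=[v]_t$, so that $F_t[v]_t=g(t)$. By \eqref{eq:t0}, $v(t)-g(t)\in U_t$. The input equation says that $\Pi_t$ annihilates this vector. Hence $v(t)=F_t[v]_t$, and $[v]_t$ eventually solves \eqref{eq:cl}. Step 2 and \eqref{eq:Gamma} yield $v\in\Gamma$.

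Finally, $\Gamma\cap\Ps=\pi_c(\G)$ in both cases. By detectability, every $\delta\in\D$ with $\pi_c\delta\in\pi_c(\G)$ lies in $\G$. For (i), apply this to the difference of two elements of $\B\Join_\infty\Ct$. For (ii), apply it to the difference of one such element and $(\bar w,\bar c)$. \qed

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:ti}.} Theorem~\ref{thm:old} provides a regular $\Ct_0\in\Li^k$ with $\B\|\Ct_0$ contractive. Let $\mathcal I:=\{c:(0,c)\in\D\}$. The controller $\Ct_1:=\Ct_0+\mathcal I\in\Li^k$ satisfies \eqref{eq:reg} because $\Ct_0$ does. Moreover,
\[
\D\|\Ct_1=\D\|\Ct_0=\dif(\B\|\Ct_0).
\]
Choose any $\bar c$ with $(\bar w,\bar c)\in\B$. As $\bar w$ is constant, $\sigma^t\bar c-\bar c\in\mathcal I$ for all $t$. Hence $\Ct:=\bar c+\Ct_1$ is time-invariant. It is regular, and $\B\|\Ct=\bar w+\D\|\Ct_1$ is $\bar w$-stable.

Suppose $0\notin\pi_c(\B)$. Then a kernel representation of $\pi_c(\B)$ has a row with nonzero offset. After scaling, we obtain a polynomial row $h$ with $h(\sigma)c=1$ on $\pi_c(\B)$. Write $\Ct=\ker_\zeta C(\sigma)$ with $C$ of full row rank, and put
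\[
\Ct':=\ker(C-\zeta h)(\sigma)\in\Li^k.
\]
Then $\B\Join\Ct'=\B\Join\Ct$. The row $[0\ h]$ annihilates $\D$, so it is a rational combination of the rows of $[R_1\ R_2]$. Replacing $C$ by $C-\zeta h$ therefore preserves the full row rank of \eqref{eq:M}, and $\Ct'$ is regular.

Suppose instead that $0\in\pi_c(\B)$. Then $\B\|\{0\}\in\A^q$ is contractive by detectability, so it contains exactly one constant $w_0$. This constant belongs to $\B\|\Ct'$ for every linear $\Ct'$. Hence $\B\|\Ct'$ can be $\bar w$-stable only if $\bar w=w_0$, that is, only if $(\bar w,0)\in\B$. In that case $\B\|\Ct_0$ is $\bar w$-stable. \qed

\end{document}
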